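# On the Generalization Gap of Rapidly Mixing Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations collected on a network are dependent. Existing generalization guarantees for them assume that sites have little influence on one another, as in Dobrushin's condition. We ask whether rapid mixing of the natural local dynamics is enough, and show that it is. If Glauber dynamics forgets its starting point in $T$ sweeps, a sample of size $m$ has generalization gap

$$O\big(\sqrt{Td/m}\big)+\tilde O(Td/m)$$

for every class of VC dimension $d$. We assume nothing about influences, densities, the graph or the alphabet. The effective sample size $m/T$ is optimal up to logarithms. The proof reparameterizes the dynamics so that its update schedule becomes an array of Rademacher signs in both directions of time. This also gives Rademacher bounds for arbitrary classes. A high-dimensional expander shows that such bounds fail if mixing is replaced by a spectral gap alone.

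## 1. Introduction

Predictors are often trained on a single social network, sensor field or interacting population. The training set is then one draw from a joint law on $m$ sites. We would like to know when its training error can be trusted.

Dagan et al. (2019) developed a learning theory for this setting. They proved learnability under Dobrushin's condition, and uniform convergence under a stronger condition on log-influences. A recent preprint (arXiv:2612.24970) obtains sharp rates under Dobrushin's condition alone. That condition requires the worst-case influences on each site to sum to less than one. It fails for high-temperature spin glasses, and for every Gaussian field with a nonzero interaction.

A motivating example of Dagan et al. is the equilibrium of a population whose members revise their opinions one at a time. This process is Glauber dynamics, and it mixes rapidly far outside the Dobrushin regime. Their work therefore leaves the following question, although we have not seen it stated as a formal conjecture.

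> Does rapid mixing, by itself, imply uniform convergence?

There are two difficulties. Classical symmetrization swaps coordinates with a ghost sample, and this changes a dependent law. Martingale methods avoid the swap, but they are governed by Littlestone dimension, which is infinite even for thresholds.

Our construction resembles that of Wang et al. (2019) for on-policy reinforcement learning. They draw all the randomness of an episode in advance. The trajectory becomes a deterministic function of these *peripheral* variables, and the tools of supervised learning apply. We do this for an imaginary episode of Glauber dynamics started at the training sample. The peripheral variables that decide which sites are updated turn out to be the random signs that symmetrization needs.

**Related Work.** For time series, uniform convergence is usually proved by blocking (Yu, 1994; Mohri & Rostamizadeh, 2008) or by sequential complexities (Rakhlin et al., 2015; Kuznetsov & Mohri, 2015). There the learner observes a trajectory. Here it observes one state of a chain, and the examples are the coordinates of that state.

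Scalar concentration can be derived from Glauber dynamics (Chatterjee, 2005), and it handles finite classes. When conditional densities are bounded relative to the marginals, the coupling of Haghtalab et al. (2021) reduces a VC class to a finite one. Its cost is the logarithm of the density bound, which is typically linear in the dimension of a site and is infinite for singular conditionals. Our main theorem has no such parameter.

Two ingredients of our proof have close predecessors. Decompositions into forward and backward martingales are due to Lyons & Zheng (1988), and were used in normed spaces by Naor et al. (2006). Ours has explicit Rademacher increments and needs no reversibility. Covers rebuilt on dyadic time intervals appear in smoothed online learning (Blanchard, 2025). We control the error of such covers by a self-bounding inequality in place of smoothness.

**Our Contributions:**

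- A symmetrization inequality for every joint law, whose only cost is a mixing time.
- Agnostic and realizable VC bounds with effective sample size $m/T$.
- Consequences under variance and entropy tensorization, and two examples that show the limits of these bounds.

## 2. Notation and Formulation

Let $X=(X_1,\dots,X_m)\sim P$ take values in $\mathcal Z^m$, where $\mathcal Z$ is standard Borel and $m\ge2$. Let $D_i$ be the law of $X_i$, and put

$$D=\frac1m\sum_i D_i,\qquad L_x=\frac1m\sum_i\delta_{x_i}.$$

We write $\nu f=\int f\,d\nu$. Let $\mathcal F$ be a countable class of measurable functions $\mathcal Z\to[0,1]$, such as a loss class. The generalization gap is

$$\Phi(X)=\sup_{f\in\mathcal F}|L_Xf-Df|.$$

For independent uniform signs $\sigma_i$, independent of $X$, define

$$\mathrm{Rad}_P(\mathcal F)=\mathbb E\sup_f\Big|\frac1m\sum_{i=1}^m\sigma_if(X_i)\Big|,$$

$$\mathrm{SRad}_n(\mathcal F)=\sup_{z}\,\mathbb E\sup_f\Big|\frac1n\sum_{k=1}^n\sigma_kf\big(z_k(\sigma_1,\dots,\sigma_{k-1})\big)\Big|.$$

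These are the Rademacher complexity under $P$ and the sequential Rademacher complexity. The letters $C,c$ denote positive universal constants.

## 3. Generalization from Dependent vs. Independent Samples

Weak correlations do not imply uniform convergence. Take a prime $p\ge m$ and uniform $a,b\in\mathbb F_p$, and set $X_i=(i,ai+b)$. The sites are pairwise independent, so $L_Xf$ has variance at most $1/(4m)$ for every fixed $f$. Yet the class of lines has VC dimension at most two, and its gap is $1-1/p$.

This sample is rigid: any two sites determine all the others. A rapidly mixing sample, in contrast, can be turned into a fresh one by local changes. We now make this precise.

## 4. Reparameterized Local Dynamics

> **Algorithm 1: Reparameterized local dynamics**
>
> 1. Independently of $X$, draw independent uniform $\sigma^1,\dots,\sigma^T\in\{\pm1\}^m$ and $\xi^1,\dots,\xi^T\in[0,1]$.
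> 2. Set $X^0=X$.
> 3. For $w=1,\dots,T$, set $X^w=\mathcal T_w(X^{w-1},\sigma^w,\xi^w)$.

The algorithm is used only in the analysis. We require two properties of the measurable maps $\mathcal T_w$.

**Assumption 1 (locality).** If $\sigma_i=-1$, then $\mathcal T_w(x,\sigma,\xi)_i=x_i$.

**Assumption 2 (invariance).** For every fixed $\sigma$, we have $\mathcal T_w(X,\sigma,\xi)\sim P$.

Every law $P$ admits such maps. In Glauber dynamics, each site has a Poisson clock of rate one. When its clock rings, the site is redrawn from its conditional law given the others. Cut time into rounds of length $\log2$, and set $\sigma^w_i=+1$ exactly when clock $i$ rings in round $w$. These signs are independent and uniform. The variable $\xi^w$ generates the ring times and the new values. Given the ring times, a round is a composition of updates that preserve $P$, so both assumptions hold. Metropolis updates, and joint resampling of all sites with $\sigma_i=+1$, also qualify.

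## 5. Intrinsic vs. External Errors

Define the law of a random site at the end of the episode, and its distance from equilibrium:

$$\mu_x=\mathbb E[L_{X^T}\mid X^0=x],\qquad \beta_T(x)=d_{TV}(\mu_x,D).$$

Borrowing the terminology of Wang et al., we split the gap into a sampling error and a shift of distribution:

$$\Phi(X)\le\underbrace{\mathbb E[\Delta\mid X]}_{\text{intrinsic}}+\underbrace{\beta_T(X)}_{\text{external}},\qquad \Delta=\sup_f|L_{X^T}f-L_{X^0}f|. \tag{1}$$

This follows by inserting $\mu_Xf$ and applying Jensen's inequality.

The external error is at most the total variation distance between $\mathrm{law}(X^T\mid X^0)$ and $P$. Any mixing time bound therefore controls it. In fact, only the value at one random site has to mix.

## 6. Main Result

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every $P$ and every $T\ge1$.*

**(a)** $\mathbb E\Phi\le2T\,\mathrm{Rad}_P(\mathcal F)+\mathbb E\beta_T(X)$.

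**(b)** $\mathbb E\Phi\le2T\,\mathrm{SRad}_{mT}(\mathcal F)+\mathbb E\beta_T(X)$.

**(c)** *Let $\mathcal F$ be $\{0,1\}$-valued with VC dimension at most $d$, where $d\ge1$. For $\delta\in(0,1)$, put*

$$\eta=\frac{T\log^2(2T)\,\big(d\log m+\log(1/\delta)\big)}{m}.$$

*With probability at least $1-\delta$,*

$$\Phi(X)\le C\sqrt{\frac{T\,(d+\log(1/\delta))}{m}}+C\eta+\beta_T(X), \tag{2}$$

*and, for all $g=|f-f'|$ with $f,f'\in\mathcal F\cup\{0\}$,*

$$Dg\le2L_Xg+C\eta+\beta_T(X),\qquad L_Xg\le2Dg+C\eta+2\beta_T(X). \tag{3}$$

By (2), empirical risk minimization attains the agnostic rate of $m/T$ independent points, up to the terms $\eta$ and $\beta_T$. By (3), every hypothesis with zero training error has risk at most $C\eta+\beta_T(X)$.

A class of Littlestone dimension $d$ has $\mathrm{SRad}_n\le C\sqrt{d/n}$ (Alon et al., 2021). For such a class, (b) bounds the expected intrinsic error by $C\sqrt{Td/m}$, with no second term.

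The proof of (c) uses only the restrictions of $\mathcal F$ to samples from $P$. It is therefore enough that $\mathcal F$ almost surely shatters no $d+1$ of the points $X_1,\dots,X_m$.

## 7. Bounding the Intrinsic Error

The signs of a round are independent of its starting state. The useful fact is that they are also independent of its final state.

**Lemma 1.** *The vector $\sigma^w$ is independent of $(X^0,\dots,X^{w-1},\sigma^1,\dots,\sigma^{w-1})$. It is also independent of $(X^w,\dots,X^T,\sigma^{w+1},\dots,\sigma^T)$.*

For a function $g$ and times $u<v$, define

$$S_w(g)=\sum_ig(X_i^w),$$

$$A_{uv}(g)=\sum_{w=u+1}^v\sum_i\sigma_i^w\,g(X_i^{w-1}),\qquad B_{uv}(g)=\sum_{w=u+1}^v\sum_i\sigma_i^w\,g(X_i^{w}).$$

The difference $g(X_i^w)-g(X_i^{w-1})$ vanishes unless $\sigma_i^w=+1$. Multiplying it by $\sigma_i^w$ therefore leaves it unchanged. Summing over sites and rounds gives

$$S_v(g)-S_u(g)=B_{uv}(g)-A_{uv}(g). \tag{4}$$

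By Lemma 1, $A$ is a Rademacher martingale forward in time, and $B$ is one backward in time. This yields parts (a) and (b).

The reversal $X^w\mapsto X^{T-w}$, $\sigma^w\mapsto\sigma^{T+1-w}$ preserves both locality and Lemma 1, and it exchanges $A$ with $B$. Every estimate below therefore has a reversed version.

### 7.1 VC classes

A sequential Rademacher sum over a VC class can be linear in its length. We show that this cannot happen along local dynamics, because two hypotheses that agree on one state separate only slowly.

Add the zero function to $\mathcal F$, which at most doubles $d$. Enumerate $\mathcal F$ with $0$ first. Let $f^{[u]}$ be the first function that agrees with $f$ on $X^u$, and put $\mathcal F_u=\{f^{[u]}:f\in\mathcal F\}$. This set is determined by $X^u$, and Sauer's lemma gives $|\mathcal F_u|\le(m+1)^d$. For $g=|f-f'|$, write $g^{[u]}=|f^{[u]}-f'^{[u]}|$.

Fix $x\ge1$ and set

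$$\ell=x+\log\big(4mT^4(m+1)^{4d}\big),\qquad J=\lceil\log_2T\rceil,\qquad H=(4J+2)^2\ell T.$$

**Lemma 2.** *The following event $\mathcal E$ has probability at least $1-e^{-x}$. For all $u'\le u<v$, all $f_1,f_2\in\mathcal F_u$ and all $f_3,f_4\in\mathcal F_{u'}$, the function $g=|f_1-f_2|-|f_3-f_4|$ satisfies*

$$A_{uv}(g)^2\le2\ell\sum_{w=u}^{v-1}S_w(|g|),$$

*and the reversed statement holds for $B$.*

To use this bound, we must know how well a representative predicts at other times. Define the random *separation speed*

$$h=\max\left\{\frac{S_w(|f-f'|)}{|w-u|}:\ u\ne w,\ \ f,f'\in\mathcal F\text{ agree on }X^u\right\}.$$

**Lemma 3.** *On $\mathcal E$, for all $g=|f-f'|$ and all $u<v$,*

$$\max\big\{|A_{uv}(g-g^{[u]})|,\ |B_{uv}(g-g^{[v]})|\big\}\le2J(v-u)\sqrt{\ell h}.$$

Lemma 3 bounds the martingales in terms of $\sqrt h$. Identity (4) bounds $h$ in terms of the martingales. Combining the two controls $h$.

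**Lemma 4.** *On $\mathcal E$, we have $hT\le H$, and the bound in Lemma 3 is at most $H/2$. Moreover, for all $g=|f-f'|$ and all times $u,v$,*

$$S_v(g)\le2S_u(g)+6H.$$

Thus distances between hypotheses remain comparable throughout the episode, down to scale $H$. Ordinary chaining handles the larger scales.

**Lemma 5.** *With probability at least $1-3e^{-x}$,*

$$\Delta\le C\sqrt{T(d+x)/m}+6H/m.$$

## 8. Bounding the External Error

Mixing is often established through a functional inequality. Let $\Psi$ denote either the variance or the entropy $\mathrm{Ent}(G)=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$ under $P$. We say that $\Psi$ *tensorizes with constant* $K\ge1$ if

$$\Psi(G)\le K\sum_i\mathbb E\,\Psi(G\mid X_{-i}) \tag{5}$$

for all $G\ge0$ with $\Psi(G)<\infty$. For the variance, this says that Glauber dynamics has spectral gap at least $1/K$.

Suppose the law of $X_i$ given $X_{-i}$ has density $k_i(X,z)$ with respect to $D_i(dz)$. Put

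$$q=\max_i\int\Psi\big(k_i(\cdot,z)\big)\,D_i(dz).$$

For the variance, $q$ is the largest $\chi^2$-information between one site and the rest. For the entropy, it is the largest mutual information.

**Lemma 6.** *Under (5), Glauber dynamics with $T=\lceil4K\log_2(m(1+q))\rceil$ satisfies $\mathbb E\beta_T(X)\le2/m$.*

**Theorem 2.** *Assume (5), let $\mathcal F$ be as in Theorem 1(c), and put $\tau=K\log(m(1+q))$. Then*

$$\mathbb E\Phi\le C\sqrt{\frac{\tau d}{m}}+C\,\frac{\tau d\log^3m}{m}.$$

*If $\Psi$ is the entropy, the first term improves to $C\sqrt{Kd/m}$.*

## 9. Examples and Limits

### 9.1 Examples

**Log-concave fields.** Let $P\propto e^{-U}$ on $(\mathbb R^p)^m$, where $\lambda I\preceq\nabla^2U\preceq\kappa\lambda I$. Ascolani et al. (2024) prove (5) for the entropy with $K=\kappa$. Each $X_i$ has covariance at most $I/\lambda$, and its conditional density is at most $(\kappa\lambda/2\pi)^{p/2}$. Subtracting differential entropies gives $q\le\frac p2\log(e\kappa)$. Hence

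$$\mathbb E\Phi\le C\sqrt{\frac{\kappa d}{m}}+C\,\frac{\kappa d\,\log(mp\kappa)\log^3m}{m}.$$

The feature dimension $p$ enters only through a logarithm in the second term. The Dobrushin coefficient can be $m-1$ here, even for Gaussians.

**Spin glasses.** For the Sherrington–Kirkpatrick model at a fixed inverse temperature below $1/4$, Glauber dynamics mixes in $O(\log m)$ sweeps, with high probability over the couplings (Anari et al., 2022). All of Theorem 1 applies with $T=O(\log m)$.

**Dobrushin samples.** If the Dobrushin coefficient is $\alpha<1$, the standard coupling gives $\beta_T\le2^{-(1-\alpha)T}$. With $R=\mathrm{Rad}_P(\mathcal F)$, part (a) gives

$$\mathbb E\Phi\le \frac{C\,R\log(2/R)}{1-\alpha}$$

for every class. For VC classes in this regime, our bounds lose logarithmic factors against arXiv:2612.24970.

### 9.2 Limits

The effective sample size $m/T$ cannot be improved by more than a logarithm. We use a Pólya urn; an urn example also appears in arXiv:2612.24970.

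**Proposition 1.** *For $1<K\le m$ and $d\ge2$, there are a law $P$ and a class of VC dimension $d$ such that Glauber dynamics has $\beta_T\le2^{-T/K}$, while*

$$\mathbb E\Phi\ge c\min\big\{1,\sqrt{Kd/m}\big\}.$$

A spectral gap alone cannot take the place of mixing.

**Proposition 2.** *For every $m\ge3$ and $\varepsilon>0$, there are a law $P$ on a finite space and a binary class $\mathcal F$ such that:*

- *the variance tensorizes with $K=e$;*
- *$\mathcal F$ shatters no two points of any sample, and $\mathrm{Rad}_P(\mathcal F)\le2/\sqrt m$;*
- *$\Phi(X)\ge1-\varepsilon$ for every sample.*

## 10. Discussion and Future Work

Rapid mixing implies uniform convergence, and up to logarithms the sample size is divided by the number of sweeps needed to mix.

Two refinements remain open. We do not know whether the logarithms in $\eta$ are necessary. Also, the class in Proposition 2 is simple on every sample but may have large VC dimension on the whole domain. We have not determined whether a spectral gap alone suffices when that global dimension is bounded.

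## A. Proof of Lemma 1

The first claim holds by construction. By induction, $X^{w-1}\sim P$. Assumption 2 then shows that the law of $X^w$ given $\sigma^w$ is $P$, so $X^w$ and $\sigma^w$ are independent. The peripheral variables of later rounds are independent of the pair $(X^w,\sigma^w)$. Together with $X^w$, they determine all later states. This proves the second claim. ∎

## B. Proof of Lemma 2

Let $g$ take values in $\{-1,0,1\}$ and be determined by $X^0,\dots,X^u$. Put $V=\sum_{w=u}^{v-1}S_w(|g|)$. By Lemma 1 and $\cosh\lambda\le e^{\lambda^2/2}$, the process $\exp(\lambda A_{uv}(g)-\lambda^2V/2)$ is a supermartingale in $v$. For fixed $V_0,y>0$, take $\lambda=\pm\sqrt{2y/V_0}$. Conditionally on the history up to time $u$, we obtain

$$\Pr\big(|A_{uv}(g)|>\sqrt{2V_0y},\ V\le V_0\big)\le2e^{-y}. \tag{6}$$

If $V=0$, then $A_{uv}(g)=0$. Otherwise $V\in\{1,\dots,mT\}$.

List each $\mathcal F_u$ in a measurable order, repeating entries to reach length $(m+1)^d$. Apply (6) with $y=\ell$. There are $mT$ values of $V_0$, at most $T^3$ triples $(u',u,v)$, at most $(m+1)^{4d}$ choices of list positions, and two directions of time. The total failure probability is at most $4mT^4(m+1)^{4d}e^{-\ell}=e^{-x}$. ∎

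## C. Proof of Lemma 3

Write $s=v-u$. We prove by induction on $j$ that $s\le2^j$ implies

$$|A_{uv}(g-g^{[u]})|\le2js\sqrt{\ell h}.$$

If $s=1$, the left side is zero, because $g=g^{[u]}$ on $X^u$. Otherwise set $r=u+\lceil s/2\rceil$ and split:

$$A_{uv}(g-g^{[u]})=A_{ur}(g-g^{[u]})+A_{rv}(g-g^{[r]})+A_{rv}(g^{[r]}-g^{[u]}).$$

Both subintervals have length at most $2^{j-1}$. By induction, the first two terms contribute at most $2(j-1)s\sqrt{\ell h}$ in total.

For the third term, use

$$|g^{[r]}-g^{[u]}|\le|f^{[r]}-f|+|f-f^{[u]}|+|f'^{[r]}-f'|+|f'-f'^{[u]}|.$$

For $r\le w<v$, the definition of $h$ gives

$$S_w(|g^{[r]}-g^{[u]}|)\le2h(w-r)+2h(w-u)\le3hs.$$

There are at most $s/2$ such times $w$. The function $g^{[r]}-g^{[u]}$ is covered by Lemma 2, so the third term has absolute value at most $\sqrt{3\ell hs^2}\le2s\sqrt{\ell h}$. This completes the induction. Reversing time proves the bound for $B$. ∎

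## D. Proof of Lemma 4

Suppose $f$ and $f'$ agree on $X^u$. Let $g=|f-f'|$, take $v>u$, and put $s=v-u$. Then $S_u(g)=0$ and $g^{[u]}=0$. By (4) and Lemma 3,

$$S_v(g)\le4Js\sqrt{\ell h}+|B_{uv}(g^{[v]})|.$$

For $u<w\le v$,

$$S_w(g^{[v]})\le S_w(g)+2h(v-w)\le h(w-u)+2h(v-w)\le2hs.$$

Lemma 2 now gives $|B_{uv}(g^{[v]})|\le2s\sqrt{\ell h}$. Thus $S_v(g)/s\le(4J+2)\sqrt{\ell h}$. Reversal gives the same bound when $v<u$.

Maximizing over $f,f',u,v$ yields $h\le(4J+2)\sqrt{\ell h}$. Since $h\le m$ is finite,

$$h\le(4J+2)^2\ell=H/T.$$

It follows that $2JT\sqrt{\ell h}\le2J(4J+2)\ell T\le H/2$.

Now let $g=|f-f'|$ be arbitrary, and put $M=\max_wS_w(g)$. For all $u,w$ we have $S_w(g^{[u]})\le M+2H$. Also $\ell T\le H/4$. By (4) and Lemmas 2 and 3, for all $u<v$,

$$|S_v(g)-S_u(g)|\le H+2\sqrt{2\ell T(M+2H)}\le H+\sqrt{2H(M+2H)}\le\frac M2+3H.$$

Choose the two times at which $S_w(g)$ is largest and smallest. This gives $M\le2\min_wS_w(g)+6H$. ∎

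## E. Proof of Lemma 5

We first record a standard chaining bound, which is used again in Appendix H.

Let $\mathcal G\ni0$ be a binary class of VC dimension at most $d$, and let $\nu$ be a probability measure. By Haussler (1995), for each $j\ge1$ there is a $2^{-j}$-net $N_j\subseteq\mathcal G$ in $L_1(\nu)$ with $\log|N_j|\le Cdj$. Set $N_0=\{0\}$.

**Lemma 7.** *Let $Z$ be a process on $\mathcal G$ with $Z(0)=0$, and let $E$ be an event. Suppose that for $1\le j\le k$, all $y>0$, and all $f,f'$ with $\nu|f-f'|\le2^{1-j}$,*

$$\Pr\big(E,\ |Z(f)-Z(f')|>\sqrt{a2^{-j}y}+by\big)\le4e^{-y}.$$

*Then on $E$, outside an event of probability at most $e^{-x}$,*

$$\max_{f\in N_k}|Z(f)|\le C\sqrt{a(d+x)}+Cbk(dk+x).$$

*Proof.* Link each element of $N_j$ to a nearest element of $N_{j-1}$. Apply the hypothesis to these links with $y_j=x+j+\log(4|N_j|)\le x+Cdj$. The total failure probability is at most $\sum_{j\ge1}e^{-x-j}\le e^{-x}$. Summing along each chain gives the bound. ∎

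We now prove Lemma 5. If $H\ge m$, the claim is trivial. Otherwise choose $k\ge1$ with $2^{-k}\le H/m<2^{1-k}$.

Condition on $X^0$, and take $\mathcal G=\mathcal F_0$, $\nu=L_{X^0}$ and $Z=A_{0T}$. Suppose $j\le k$ and $\nu|f-f'|\le2^{1-j}$. On $\mathcal E$, Lemma 4 gives

$$\sum_{w=0}^{T-1}S_w(|f-f'|)\le T\big(2m2^{1-j}+6H\big)\le16\,Tm2^{-j}.$$

By (6), Lemma 7 applies with $E=\mathcal E$, $a=32Tm$ and $b=0$.

It remains to pass from $N_k$ to $\mathcal F$. On $\mathcal E$, replacing $f=|f-0|$ by $f^{[0]}$ changes $A_{0T}$ by at most $H/2$. Let $f'\in N_k$ be nearest to $f^{[0]}$. Then $S_0(|f^{[0]}-f'|)\le H$, so $S_w(|f^{[0]}-f'|)\le8H$ for all $w$. Lemma 2 gives

$$|A_{0T}(f^{[0]}-f')|\le\sqrt{16\ell TH}\le2H.$$

Therefore, on $\mathcal E$ and outside an event of probability at most $e^{-x}$,

$$\sup_f|A_{0T}(f)|\le C\sqrt{Tm(d+x)}+3H.$$

Conditioning on $X^T$ gives the same bound for $B_{0T}$. Identity (4) completes the proof. ∎

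## F. Proof of Lemma 6

Let $\Pi_iG=\mathbb E[G\mid X_{-i}]$ and $Q=\frac1m\sum_i\Pi_i$. Both choices of $\Psi$ are convex and satisfy

$$\Psi(G)=\Psi(\Pi_iG)+\mathbb E\Psi(G\mid X_{-i}).$$

Hence (5) gives $\Psi(QG)\le(1-\frac1{Km})\Psi(G)$. The Glauber semigroup $Q_s$ is a Poisson$(ms)$ mixture of powers of $Q$, so $\Psi(Q_sG)\le e^{-s/K}\Psi(G)$.

For almost every $z$, the function $k_i(\cdot,z)$ has mean one. A nonnegative $G$ with mean one satisfies $\mathbb E|G-1|\le\sqrt{2\Psi(G)}$, by Cauchy–Schwarz or by Pinsker's inequality.

Put $s_0=T\log2$. Condition on the last ring of clock $i$ before $s_0$ occurring at time $s$. This does not change the law of the dynamics before $s$. Given the initial state $X$, the final value at site $i$ then has density $z\mapsto(Q_sk_i(\cdot,z))(X)$ with respect to $D_i$. By Jensen's inequality, its expected total variation distance from $D_i$ is

$$\frac12\int\mathbb E\,|Q_sk_i(\cdot,z)-1|\,D_i(dz)\le\sqrt{qe^{-s/K}}.$$

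The clock fails to ring in $[s_0/2,s_0]$ with probability $e^{-s_0/2}$. Average over $s$ and $i$, and use $s_0\ge4K\log(m(1+q))$:

$$\mathbb E\beta_T(X)\le e^{-s_0/2}+\sqrt q\,e^{-s_0/(4K)}\le2/m.\qquad∎$$

## G. Proof of Theorem 1

By (1) and (4),

$$\mathbb E\Phi\le\frac1m\mathbb E\sup_f|A_{0T}(f)|+\frac1m\mathbb E\sup_f|B_{0T}(f)|+\mathbb E\beta_T(X).$$

**(a)** Apply the triangle inequality over rounds. By Lemma 1, each of the $2T$ resulting terms pairs a sample from $P$ with independent signs. Each therefore equals $\mathrm{Rad}_P(\mathcal F)$.

**(b)** Condition on $X^0$ and on all the $\xi^w$. Each point in $A_{0T}$ is then a function of the signs of earlier rounds. Hence $\mathbb E\sup_f|A_{0T}(f)|\le mT\,\mathrm{SRad}_{mT}(\mathcal F)$.

By Lemma 1, the reversed path can be generated in the same form. At each step, draw fresh signs, and then use a fresh uniform variable to draw the next state from its conditional law. So the same bound holds for $B_{0T}$.

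**(c)** The claim is trivial for $T>m$, so assume $T\le m$. Then $H\le CT\log^2(2T)(d\log m+x)$. Define

$$\Delta'=\frac1m\sup_{g=|f-f'|}\max\big\{S_T(g)-2S_0(g),\ S_0(g)-2S_T(g)\big\}\ge0.$$

By Lemma 4, $\Delta'\le6H/m$ with probability at least $1-e^{-x}$. Lemma 5 bounds $\Delta$. After adjusting constants, each $W\in\{\Delta,\Delta'\}$ satisfies $\Pr(W>\psi(x))\le e^{-x}$ for all $x\ge1$. Here $\psi(x)=a_0+a_1\sqrt x+a_2x$, with nonnegative coefficients read off from those bounds.

Thus $W$ is stochastically dominated by $\psi(\max\{Y,1\})$, where $Y$ is a standard exponential variable. Since $\|Y\|_p\le p$ for $p\ge1$, we get

$$\big\|\mathbb E[W\mid X]\big\|_p\le\|W\|_p\le2\psi(p). \tag{7}$$

By Markov's inequality, $\mathbb E[W\mid X]\le2e\,\psi(p)$ with probability at least $1-e^{-p}$. Take $p=\log(2e/\delta)$. Then (2) follows from (1).

Finally, the definition of $\Delta'$ gives

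$$\mu_Xg\le2L_Xg+\mathbb E[\Delta'\mid X],\qquad L_Xg\le2\mu_Xg+\mathbb E[\Delta'\mid X]. \tag{8}$$

Together with $|\mu_Xg-Dg|\le\beta_T(X)$, this proves (3). ∎

## H. Proof of Theorem 2

Take $T\le C\tau$ from Lemma 6. If $T>m$, the claims are trivial. Otherwise, the first claim follows from (1), Lemma 6, and (7) with $p=1$.

For the entropy, we use the self-bounding argument of Boucheron et al. (2013, Chapter 6). Let $g$ be an indicator and $G=\sum_ig(X_i)$. Apply the inequality $\mathrm{Ent}(Y)\le\mathbb E[Y\log(Y/a)-Y+a]$ conditionally on $X_{-i}$, with $Y=e^{\lambda G}$ and $a=e^{\lambda(G-g(X_i))}$. By (5), for $|\lambda|\le1$,

$$\mathrm{Ent}(e^{\lambda G})\le K(e^{-\lambda}+\lambda-1)\,\mathbb E[Ge^{\lambda G}]\le K\lambda^2\,\mathbb E[Ge^{\lambda G}].$$

With $\Lambda(\lambda)=\log\mathbb Ee^{\lambda G}$, this reads $(\Lambda/\lambda)'\le K\Lambda'$. Integrating gives $(1-K\lambda)\Lambda(\lambda)\le\lambda\,\mathbb EG$ for either sign of $\lambda$. Hence

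$$\Lambda(\lambda)-\lambda\,\mathbb EG\le2K\lambda^2\,\mathbb EG\qquad\text{for }|\lambda|\le\frac1{2K}.$$

Chernoff's bound yields

$$\Pr\big(|G-\mathbb EG|>\sqrt{8Ky\,\mathbb EG}+2Ky\big)\le2e^{-y}.$$

Apply this to the positive and negative parts of $f-f'$. Lemma 7 then holds on the whole probability space, with $Z=L_X-D$, $\nu=D$, $a=64K/m$, $b=4K/m$ and $k=\lceil\log_2m\rceil$. Integrating its tail bound gives

$$\mathbb E\max_{f\in N_k}|L_Xf-Df|\le C\sqrt{Kd/m}+CKd\log^2m/m.$$

Every $f\in\mathcal F$ has some $f'\in N_k$ with $D|f-f'|\le1/m$. By (8),

$$|(L_X-D)(f-f')|\le L_X|f-f'|+D|f-f'|\le\frac3m+\mathbb E[\Delta'\mid X]+2\beta_T(X).$$

By (7) and Lemma 6, the right side has expectation at most $C\tau d\log^3m/m$. ∎

## I. Proof of Proposition 1

Let $D$ be uniform on $\{1,\dots,d\}$, let $\mathcal F$ contain all indicators, and put $\theta=(m-1)/(K-1)$. Generate $X$ by a Pólya urn. With probability $\theta/(\theta+i-1)$, the point $X_i$ is a fresh draw from $D$. Otherwise it copies a uniformly chosen earlier point.

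By exchangeability, the law of $X_i$ given the other sites is

$$\frac{\theta D+\sum_{j\ne i}\delta_{X_j}}{\theta+m-1}.$$

The expected empirical measure under Glauber dynamics therefore solves $\dot\mu=-(\mu-D)/K$. This gives $\beta_T\le2^{-T/K}$.

Write $L_X=\sum_jw_j\delta_{Y_j}$, where $Y_1,Y_2,\dots$ are the fresh draws. They are independent of the weights, and unused draws have weight zero. Put $n=\lceil m/K\rceil$ and condition on the weights. Apply Jensen's inequality twice: first average out the draws with $j>n$, and then average over permutations of the first $n$. This gives

$$\mathbb E\Phi\ge\mathbb E[w_1+\dots+w_n]\cdot\mathbb E\,d_{TV}\Big(\frac1n\sum_{j\le n}\delta_{Y_j},\,D\Big).$$

The second factor is at least $c\min\{1,\sqrt{d/n}\}$, by the usual bound on the mean absolute deviation of a binomial.

For $i\ge n$, let $M_i$ count the points among the first $i$ that descend from $X_1,\dots,X_n$, including those $n$ points. Then $M_i/(\theta+i)$ is a martingale, so the first factor is at least

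$$\frac{\mathbb EM_m}{m}=\frac{n(\theta+m)}{m(\theta+n)}\ge\frac12.$$

The last inequality uses $\frac{\theta+n}{\theta+m}\le\frac1K+\frac nm\le\frac{2n}m$. Since $n\le2m/K$, the claim follows. ∎

## J. Proof of Proposition 2

Fix $m$. Kaufman & Oppenheim (2018) construct arbitrarily large pure $m$-partite simplicial complexes of dimension $m-1$ with two properties. The number of top faces containing a vertex is bounded independently of the size of the complex. The random walk on every link of dimension at least one, including the whole complex, has second eigenvalue at most $1/m$.

Let $X_i$ be the vertex of part $i$ in a uniformly random top face. The operator $Q$ of Appendix F is the down-up walk on top faces. By Alev & Lau (2020), its spectral gap is at least

$$\frac1m\Big(1-\frac1m\Big)^{m-1}\ge\frac1{em}.$$

This is (5) for the variance with $K=e$.

For each vertex $u$, define $f_u(z)=\mathbf 1\{\mathrm{dist}(u,z)\le i\}$ for $z$ in part $i$, where dist is graph distance. Any two vertices of a sample are adjacent. Thus $f_u(X_i)=1$ implies $f_u(X_j)=1$ for all $j>i$, and every pattern on a sample is a suffix of ones. No two sample points are shattered, and Doob's inequality gives $\mathrm{Rad}_P(\mathcal F)\le2/\sqrt m$.

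For $u=X_1$ we have $L_Xf_u=1$. On the other hand, a ball of radius $m$ meets a bounded number of top faces. Hence $\sup_uDf_u\to0$ as the complex grows, and $\Phi(X)\ge1-\varepsilon$ for a sufficiently large complex. ∎
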